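# Universal Mechanisms for Pointwise Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privacy mechanism must often be fixed before the use of its output is known. For $\varepsilon$-pointwise maximal leakage (PML), Grosse, Saeidian and Oechtering found one mechanism that maximizes all sub-convex utilities at once, provided that $\varepsilon$ lies in the first privacy region. We extend this result to every privacy region. For non-binary data the extension necessarily costs additional leakage, and we determine how much. For every prior on $N$ symbols and every $\varepsilon\le0.48$ in the $k$th region, the least leakage of a mechanism that attains all the $\varepsilon$-PML optima is $\log\big(1+N\varepsilon+k/\log(1/\varepsilon)\big)$, up to an absolute additive constant. As $\varepsilon\to0$, its worst case over the $k$th region is $\log k+o(1)$. We find the exact value for uniform priors in a wide range of small $\varepsilon$, and for all priors when $\varepsilon\ge\log2$. All the mechanisms are explicit.

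## I. Introduction

Data released under a formal privacy guarantee is rarely used for one purpose only. The same randomized record may serve an estimation task today and a hypothesis test later. Randomizing afresh for each task accumulates leakage, while tuning the mechanism to one task can make it poor for the next. It is therefore useful to know when a single mechanism suffices.

Pointwise maximal leakage, introduced by Saeidian et al. [2], bounds the factor by which any one outcome can increase an adversary's expected gain. Grosse, Saeidian and Oechtering [1] studied mechanism design under $\varepsilon$-PML for the sub-convex utilities of Kairouz et al. [3], which include all $f$-divergences and $f$-informations. Their central result [1, Thm. 3] gives, for every prior, one mechanism that is optimal for all these utilities. It holds in the first *privacy region*, where $1-e^{-\varepsilon}$ is below the smallest prior probability.

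On $N$ symbols this forces $\varepsilon<1/(N-1)$, and one rare symbol can shrink the range arbitrarily. For larger $\varepsilon$, [1] solves the binary case and the case of a uniform prior with a symmetric utility. Otherwise it gives a linear program that must be solved for each utility separately. In this paper we ask how private a *single* mechanism can be if it must attain every one of these optima.

### A. Overview and Contributions

We call such a mechanism *universal*. Our results are as follows.

- **Limits of the high-privacy result.** For $N\ge3$, a universal mechanism that itself satisfies $\varepsilon$-PML exists only in the closure of the first region (Theorem 1).
- **All privacy regions.** Our main result, Theorem 2, gives explicit universal mechanisms whose leakage is optimal for each prior up to an additive constant. For small $\varepsilon$, leakage $\log k+o(1)$ suffices in the $k$th region, and this is sharp. The theorem also covers mechanisms that attain a prescribed fraction of every optimum.
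- **Exact solutions.** We find the least leakage exactly for (i) uniform priors and most small $\varepsilon$ (Theorem 3), and (ii) all priors when $\varepsilon\ge\log2$ (Theorem 4).

The main tool is Lemma 3. It shows that a random set containing the secret can be post-processed exactly into any sufficiently private mechanism.

### B. Other Related Works

Universal optimality originates with Ghosh et al. [4], who proved it for differentially private counts. Brenner and Nissim [5] showed that it is rare and suggested studying approximate versions. The preprint [6] studies the fraction of optimal utility that one private release can guarantee at an unchanged budget. Xu and Zhao [7] characterize the undominated mechanisms under convex constraints on posteriors through extreme points, and Theorem 1 uses this viewpoint. Recent designs for PML and related measures [8], [9] each address a specified utility. For $N\ge3$ and beyond the first region, we know of no earlier universal PML mechanism other than the identity.

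Dominating a family of channels by one channel is studied in [10], [11]. The degradation criterion of Makur and Polyanskiy [10, Thm. 2] depends on the smallest transition probability, which for PML mechanisms can be zero. Our construction adapts subset selection [12], [13]. Its analysis starts from a likelihood encoder [14] and then cancels that encoder's error.

### C. Outline of the Paper

Section II collects definitions and tools. Section III formulates the problem and gives lower bounds. Section IV presents the mechanisms, and Section V lists what remains open. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

The secret $X$ takes values in $[N]=\{1,\dots,N\}$, $N\ge2$, with prior $\pi_1\ge\dots\ge\pi_N>0$. A mechanism is a finite row-stochastic matrix $W$ with entries $W(y|x)$ and columns $W_y$. Zero columns are discarded. The product $VT$ is $V$ followed by $T$. For an output $v$ of $V$, let $\operatorname{supp}(v)=\{x:V(v|x)>0\}$. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_x$ for a unit vector and $\mathbb I$ for an indicator. Logarithms are natural unless marked, and constants in $O(\cdot)$ are absolute.

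### B. Pointwise Maximal Leakage

Let $\rho=\pi W$ be the output distribution. By [2, Thm. 1], the largest PML over the outcomes of $W$ is
$$\ell(W)=\log\max_{x,y}\frac{W(y|x)}{\rho_y}\le\varepsilon_{\max}:=\log\frac1{\pi_N}.$$
The $\varepsilon$-PML mechanisms form the set $\mathcal M(\varepsilon)=\{W:\ell(W)\le\varepsilon\}$. Throughout, $0<\varepsilon<\varepsilon_{\max}$ and
$$\eta=1-e^{-\varepsilon},\qquad\delta=e^\varepsilon-1,\qquad\text{so that }\ 1/\eta=1+1/\delta.$$

The *privacy region* of $\varepsilon$ is the least $k$ such that the $k$ smallest prior probabilities sum to more than $\eta$. This is the definition in [1], extended to allow $k=N$.

### C. Probabilistic Tools

We use three standard inequalities.

- **Azuma** [17]. A martingale with $r$ increments, each at most $\kappa$ in absolute value, ends at least $t$ below its start with probability at most $\exp(-t^2/(2r\kappa^2))$.
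- **Chernoff–Hoeffding** [18, Thms. 1 and 4]. If $\Sigma$ is the sum of a sample drawn without replacement from numbers in $[0,b]$, and $0<\gamma<1$, then $\mathbb P(\Sigma<(1-\gamma)\mathbb E\Sigma)\le\exp(-\gamma^2\mathbb E\Sigma/(2b))$.
- **Khintchine** [19]. For independent uniform signs $\sigma_j$, we have $\mathbb E|\sum_j\sigma_jc_j|\ge(\frac12\sum_jc_j^2)^{1/2}$.

## III. The Privacy-Utility Tradeoff Problem

### A. The Mechanism Design Problem

**Definition 1** (Sub-convex utility [1], [3]). A utility is *sub-convex* if $U(W)=\sum_y\mu(W_y)$ for a positively homogeneous, subadditive function $\mu:\mathbb R_+^N\to\mathbb R_+$.

The problem studied in [1] is $U^*(\varepsilon)=\sup_{W\in\mathcal M(\varepsilon)}U(W)$.

**Definition 2** (Universal mechanism). For $0<\alpha\le1$, a mechanism $V$ is *$\alpha$-universal* if $U(V)\ge\alpha U^*(\varepsilon)$ for every sub-convex $U$. It is *universal* if $\alpha=1$. We put
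$$\mathcal L_\alpha(\varepsilon)=\inf\{\ell(V):V\text{ is }\alpha\text{-universal}\}.$$

In these terms, [1, Thms. 2 and 3] say that $\mathcal M(\varepsilon)$ contains a universal mechanism if $N=2$ or $k=1$.

### B. Universality as Post-Processing

The following is a form of Blackwell's theorem [15].

**Lemma 1.** $V$ is $\alpha$-universal if and only if, for every $W\in\mathcal M(\varepsilon)$, there is a nonnegative matrix $T$ with row sums at most one and $VT=\alpha W$. If $\alpha=1$, then $T$ is stochastic.

*Proof.* Given $T$, sublinearity yields $\alpha U(W)\le\sum_{v,y}T(y|v)\mu(V_v)\le U(V)$.

If no $T$ exists, separate $\alpha W$ from the compact convex set of all products $VT$. This gives vectors $g_y$ with
$$\alpha\sum_y\langle g_y,W_y\rangle>\sum_v\mu(V_v),\qquad\mu(z):=\max\{0,\max_y\langle g_y,z\rangle\}.$$
For this $\mu$ we have $\alpha U(W)>U(V)$. The last claim follows by summing the rows of $VT=W$. ∎

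Thus a collector who holds the output of a universal mechanism can later publish an exactly optimal $\varepsilon$-PML release for any utility, without seeing $X$.

### C. Characterization of the Optimization Region

Let $K=\{s\in[0,1]^N:\langle\pi,s\rangle=\eta\}$. By definition, $W\in\mathcal M(\varepsilon)$ if and only if
$$W_y=e^\varepsilon\rho_y(\mathbf 1-s_y),\qquad s_y\in K,\qquad\sum_y\rho_ys_y=\eta\mathbf 1,\tag{1}$$
for a probability vector $\rho$. This is an affine rewriting of the lift vectors of [1]. Decomposing each $s_y$ into vertices of $K$ shows that $W$ is a post-processing of an *extremal* mechanism, by which we mean one whose $s_y$ are distinct vertices.

If $s\in[0,1]^N$ has coordinate sum at least $k$, then $\langle\pi,s\rangle$ is at least the sum of the $k$ smallest probabilities, which exceeds $\eta$. Hence
$$\sum_xs(x)<k\quad\text{for all }s\in K,\qquad\text{and in particular }N\eta<k.\tag{2}$$

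### D. Lower Bounds

**Lemma 2.** Let $\varepsilon\le\log2$, let $V$ be $\alpha$-universal, and put $L=e^{\ell(V)}$.

1. We have $L\ge\dfrac{k-1}{2\log_2(2/(\alpha\eta))}$.
2. If $\alpha=1$ and $r=\lceil1/\eta\rceil$, then $L\ge\dfrac{|\{x:\pi_x\le1/r\}|}{r-1}\ge N\eta-1$.
3. If $\pi$ is uniform and $k\ge2$, then $L\ge\big(1-(\alpha\eta)^{1/(k-1)}\big)^{-1}$.

See Appendix A for the proof.

## IV. Universal Privacy Mechanisms

### A. Limits of the High-Privacy Regime

**Theorem 1.** $\mathcal M(\varepsilon)$ contains a universal mechanism if and only if $N=2$ or $\eta\le\pi_N$.

Just past this threshold the original problem still has a closed-form solution, but the solution depends on the utility.

**Proposition 1.** Let $\pi_N<\eta\le\pi_{N-1}$. For $j<N$, let $W^{(j)}$ have the columns $e^\varepsilon\pi_y\mathbf 1-\delta\mathbf e_y$ for $y\notin\{j,N\}$, together with
$$\frac{\pi_j+\pi_N-\eta}{\pi_j}\big(e^\varepsilon\pi_j\mathbf 1-\delta\mathbf e_j\big)\qquad\text{and}\qquad\delta\Big(\mathbf 1-\mathbf e_N-\frac{\eta-\pi_N}{\pi_j}\mathbf e_j\Big).$$
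These mechanisms satisfy $\varepsilon$-PML, and $U^*(\varepsilon)=\max_jU(W^{(j)})$ for every sub-convex $U$.

Both statements are proved in Appendix B.

### B. Simulation by Random Subsets

On input $i\in[n]$, the *subset mechanism* $V_{n,m}$ releases a uniformly random $m$-subset of $[n]$ containing $i$.

**Lemma 3** (Simulation). There is an absolute constant $m_0$ with the following property. Let $n>m\ge m_0$ and $d\ge1$ be integers with
$$(1-m/n)^d\ge m^{-1/10}.\tag{3}$$
Let $W$ be a mechanism on $[n]$ with columns $a_y(\mathbf 1-s_y)$, where $a_y>0$, $s_y\in[0,1]^n$ and $\sum_is_y(i)\le d$. Put
$$\theta=\sum_ya_y-1,\qquad f=\max\Big\{1-(m-1)\theta,\ \sum_{y:s_y=0}a_y\Big\},$$
and assume $m\theta\le\log m$ and $f\ge e^{-\sqrt m}$. Let $V$ always release an $m$-set containing its input, and let
$$\|V(\cdot|i)-V_{n,m}(\cdot|i)\|_1\le f/m\quad\text{for all }i.$$
Then $W=VT$ for a stochastic matrix $T$.

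The proof is in Appendix C.

### C. Universal Mechanisms in All Privacy Regions

Under a skewed prior, a random set may contain only unlikely symbols and therefore leak a great deal. We prevent this by replicating likely symbols and rejecting light sets. Define
$$\Lambda=\frac1{1-\eta^{1/(50k)}},\qquad\Gamma=\max\{N\eta,\Lambda\},\qquad\gamma=\eta^{1/4},\qquad n=\Big\lceil\frac{(1+\gamma)\Gamma}{\eta}\Big\rceil.$$

**Definition 3** (Token mechanism of size $m$).

1. Give each symbol $n_x=1$ token. Until there are $n$ tokens, give one more to a symbol with the largest $\pi_x/n_x$. (This is Adams's apportionment rule [16].)
2. Give each token $i$ of symbol $x$ the weight $w_i=\pi_x/n_x$. Call an $m$-set $S$ of tokens *admissible* if $w(S)\ge(1-\gamma)(m-1)/n$.
3. On input $x$, choose one of its tokens uniformly, and release a uniformly random admissible set containing that token.

**Theorem 2** (Main result). There are absolute constants $\varepsilon_*>0$ and $C$ such that the following holds for every $N$ and every prior.

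(a) Let $\varepsilon\le\varepsilon_*$. The token mechanism of size $\lfloor1/\delta\rfloor$ is universal, with leakage at most $\log\Gamma+3\varepsilon^{1/4}$. The token mechanism of size $\lfloor n/\Lambda\rfloor$ is $(1-\varepsilon)$-universal, with leakage at most $\log\Lambda+3\varepsilon^{1/4}$.

(b) Let $\varepsilon<\log\varphi\approx0.481$, where $\varphi=(1+\sqrt5)/2$. Put
$$\Phi_1=1+N\varepsilon+\frac k{\log(1/\varepsilon)},\qquad\Phi_\alpha=1+\frac k{\log(1/\varepsilon)}\quad(\varepsilon\le\alpha\le1-\varepsilon).$$
For $\alpha=1$ and for every $\alpha\in[\varepsilon,1-\varepsilon]$,
$$\log\Phi_\alpha-C\ \le\ \mathcal L_\alpha(\varepsilon)\ \le\ \log\Phi_\alpha+C+\log\frac1{1-2\sinh\varepsilon}.$$

The proof is in Appendix D.

**Corollary 1.** For $k\ge2$ and $\varepsilon$ below an absolute constant,
$$\log k-\varepsilon\le\sup_\pi\mathcal L_1(\varepsilon)\le\log k+3\varepsilon^{1/4},$$
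where the supremum is over all priors, on any alphabet, that place $\varepsilon$ in region $k$.

*Proof.* For small $\varepsilon$, (2) and (7) below give $\Gamma\le k$. Conversely, the uniform prior on $N=\lceil k/\eta\rceil-1$ symbols has region $k$. For this prior, Lemma 2(2) gives $L\ge N\eta\ge k-\eta\ge ke^{-\varepsilon}$. ∎

**Remark 1.** In any fixed region, one mechanism attains a fraction $1-\varepsilon$ of every optimum with leakage $O(\varepsilon^{1/(50k)})$ as $\varepsilon\to0$. By Lemma 2(3), the exponent must be of order $1/k$. In contrast, the leakage of the identity is unbounded within each region $k\ge2$.

**Example 1.** Both nonconstant terms of $\Phi_1$ are needed. A uniform prior has $k\le1+N\varepsilon$, so $\Phi_1$ has order $1+N\varepsilon$. A prior with $\pi_1\ge e^{-\varepsilon}$ has $k=N$, so $\Phi_1$ has order $1+N/\log(1/\varepsilon)$.

### D. Optimal Universal Mechanisms for Uniform Priors

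For a uniform prior and $\delta=1/(N-1)$, the mechanism of [1, Thm. 3] is $V_{N,N-1}$ up to relabeling. Smaller subsets give the exact answer in later regions.

**Theorem 3.** Let $\pi$ be uniform and let $m$ be an integer exceeding an absolute constant. If $m\le(1-m^{-1/20})N$ and
$$\frac1m\le e^\varepsilon-1\le\frac{1-e^{-\sqrt m}}{m-1},$$
then $\mathcal L_1(\varepsilon)=\log(N/m)$, and $V_{N,m}$ attains this value.

The proof is in Appendix E. Consecutive intervals are separated only by gaps of relative length $O(me^{-\sqrt m})$, so $\mathcal L_1$ is essentially a staircase in this range.

### E. The Low-Privacy Regime

**Theorem 4.** (a) If $\varepsilon\ge\log2$, then $\mathcal L_1(\varepsilon)=\log(1/t)$, where $t$ is the largest number with
$$\sum_{x\ge2}(t-\pi_x)_+\le(\pi_1-\eta)_+.$$

(b) If $\log\varphi<\varepsilon\le\log2$ and $\pi_1<2\sinh\varepsilon-1$, then $\mathcal L_1(\varepsilon)=\varepsilon_{\max}$.

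The proof is in Appendix F. In (b), $\pi_N$ can be arbitrarily small for fixed $N$. Hence the threshold $\log\varphi$ in Theorem 2 cannot be raised.

**Example 2.** For $\pi=(0.9,0.07,0.03)$ and $\varepsilon=\log2$ we get $t=1/4$. The mechanism
$$\begin{bmatrix}5/9&1/5&11/45\\0&1&0\\0&0&1\end{bmatrix}$$
is universal with the least possible leakage, $\log4$. The identity leaks $\log(100/3)$.

## V. Conclusions

We extended the utility-independent mechanism design of [1] to all privacy regions and determined the leakage that this extension requires. The index of the privacy region turns out to govern the cost.

Two limitations remain. First, we have not optimized constants. Our proof gives a very small $\varepsilon_*$ and a large $C$, so Theorems 2 and 3 should be read as asymptotic statements. Second, for $\log\varphi\le\varepsilon<\log2$ we have not determined $\mathcal L_1$ for general priors with $\pi_1\ge2\sinh\varepsilon-1$.

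## Appendix

### A. Proof of Lemma 2

Let $\nu=\pi V$, so that $V(v|x)\le L\nu_v$. We repeatedly use the following consequence of $VT=\alpha W$:
$$W(y|x)=0\text{ for some }x\in\operatorname{supp}(v)\quad\Longrightarrow\quad T(y|v)=0.\tag{4}$$

For a set $B$ with $\pi(B)\le\eta$, define a binary mechanism by
$$W_B(1|x)=\frac{\eta}{1-\pi(B)}\,\mathbb I(x\notin B).$$
These entries are at most $\delta\le1$. The two outputs have probabilities $\eta$ and $1-\eta$, and $W_B\in\mathcal M(\varepsilon)$. Let $T_B$ be given by Lemma 1. Then $\sum_v\nu_vT_B(1|v)=\alpha\eta$.

*Part 1.* Let $A$ consist of the $k-1$ least likely symbols, so that $\pi(A)\le\eta$. Put $j_v=|A\cap\operatorname{supp}(v)|$ and $u=\log_2(1/(\alpha\eta))$. For $B\subseteq A$, sum $(VT_B)(1|x)=\alpha W_B(1|x)$ over $x\in A$ and use (4):
$$\alpha\eta|A\setminus B|\le L\sum_v\nu_vT_B(1|v)j_v\le Lu\alpha\eta+L\sum_v\nu_v(j_v-u)_+\,\mathbb I(B\cap\operatorname{supp}(v)=\emptyset).$$
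Average over all subsets $B$ of $A$. The indicator has mean $2^{-j_v}$, and $(j-u)_+2^{-j}\le2^{-u}=\alpha\eta$. Therefore $(k-1)/2\le L(u+1)$.

*Part 2.* Let $A=\{x:\pi_x\le1/r\}$. Given distinct $x_1,\dots,x_r\in A$, there is a randomized function $J$ of $X$ that is uniform on $[r]$ and equals $j$ whenever $X=x_j$. Release a uniform element of $[r]\setminus\{J\}$. This mechanism has leakage at most $\log\frac r{r-1}\le\varepsilon$, and its output $j$ is impossible under $x_j$.

Since $T$ is stochastic, (4) shows that no $\operatorname{supp}(v)$ contains all of $x_1,\dots,x_r$. Hence
$$|A|=\sum_v\sum_{x\in A}V(v|x)\le(r-1)L.$$
Finally, $|A|\ge N-(r-1)$ and $r-1<1/\eta$.

*Part 3.* We have $\nu_v\le L\nu_v\,\pi(\operatorname{supp}(v))$, so each support has at least $N/L$ elements. A uniformly random $(k-1)$-set $B$ misses it with probability at most $(1-1/L)^{k-1}$. Averaging over $B$ and using (4) gives $\alpha\eta\le(1-1/L)^{k-1}$. ∎

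### B. Proofs of Theorem 1 and Proposition 1

*Theorem 1.* If $N=2$, then $K$ is a segment. If $\eta\le\pi_N$, the constraints $s(x)\le1$ are redundant. In both cases $K$ is a simplex. By (1) there is then only one extremal mechanism, and it is universal.

Conversely, let $V\in\mathcal M(\varepsilon)$ be universal and let $W=VT$ be extremal. Each vertex $s_y$ of $W$ is an average of the vectors $s_v$ of $V$ with $T(y|v)>0$, so it equals all of them. Thus $V$ and $W$ induce the same distribution on $K$. It follows that $\eta\mathbf 1$ has a unique representation as a convex combination of vertices.

This point is in the relative interior of $K$, so it has a representation with all weights positive. An affine dependence among the vertices would give a second representation. Hence $K$ is a simplex and has exactly $N$ facets.

If $\pi_x<\eta$, then $s(x)=1$ defines a facet. If $\pi_x<1-\eta$, then $s(x)=0$ defines a facet. In each case, making the other coordinates equal gives a point of $K$ at which only that inequality is active, so these facets are distinct.

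Now suppose $N\ge3$ and $\eta>\pi_N$, and put $u=\min\{\eta,1-\eta\}$. Since $\varepsilon<\varepsilon_{\max}$, we have $\pi_N<u$. If $\pi_1<1-u$, there are at least $N+1$ facets. Otherwise $\pi_x<u$ for all $x\ge2$, and there are at least $2(N-1)>N$ facets. Both cases are contradictions. ∎

*Proposition 1.* The constraints $s(x)\le1$ with $x<N$ are redundant. The vertices of $K$ are therefore $(\eta/\pi_j)\mathbf e_j$ and $\mathbf e_N+((\eta-\pi_N)/\pi_j)\mathbf e_j$ for $j<N$. Give them weights $p_j$ and $q_j$ respectively. Then (1) becomes
$$\sum_jq_j=\eta,\qquad p_j=\pi_j-q_j(1-\pi_N/\eta).$$
For $q\ge0$, the inequality $p_j\ge0$ is automatic. The utility is affine in $q$, so it is maximized at some $q=\eta\mathbf e_j$. This choice gives $W^{(j)}$. ∎

### C. Proof of Lemma 3

We first build a post-processing that reproduces each entry of $W$ up to a relative error of about $1/m$. We then cancel the error by moving probability between pairs of outputs. The next lemma shows that these moves need only be about $\sqrt m$ times larger than the error, which keeps all probabilities nonnegative.

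**Lemma 4.** Let $S$ be a uniform $m$-subset of a finite set $H$, and let $l=\min\{m,|H|-m\}\ge1$. For every $h:H\to\mathbb R$ there is a function $D$ with
$$\mathbb E[D(S)\mid i\in S]=h(i)\quad(i\in H),\qquad\|D\|_\infty\le\frac{4m}{\sqrt l}\|h\|_\infty.$$

*Proof.* For $g:H\to\mathbb R$, let $\Sigma_g=\sum_{i\in S}g(i)$. Write $\bar g$ and $\|g\|$ for the averages of $g$ and $|g|$ over $H$.

Generate $S$ from a random ordering of $H$ as follows. Group the first $2l$ elements into pairs $(u_j,v_j)$, take one element of each pair by a fair coin, and take the next $m-l$ elements. Given the ordering, $\Sigma_g$ is a constant plus $\frac12\sum_j\sigma_j(g(u_j)-g(v_j))$. Adding a constant to a symmetric variable cannot decrease its mean absolute value. The Khintchine and Cauchy–Schwarz inequalities therefore give
$$\mathbb E|\Sigma_g|\ge\frac{\sqrt l}{2\sqrt2}\,\mathbb E|g(u_1)-g(v_1)|\ge\frac{\sqrt l}{2\sqrt2}\,\|g-\bar g\|.$$
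For the last step, drawing $u_1,v_1$ independently can only decrease the expectation, and Jensen's inequality then applies. Also $\mathbb E|\Sigma_g|\ge m|\bar g|$. Together these give $\|g\|\le4l^{-1/2}\,\mathbb E|\Sigma_g|$.

The linear functional $\Sigma_g\mapsto\frac m{|H|}\sum_ig(i)h(i)$ is thus well defined on a subspace of $L^1$, with norm at most $4ml^{-1/2}\|h\|_\infty$. By the Hahn–Banach theorem it equals $\mathbb E[D\,\Sigma_g]$ for some $D$ bounded by this norm. Taking $g=\mathbf e_i$ proves the lemma. ∎

We now prove Lemma 3, taking $m$ sufficiently large throughout. Write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation under $S\sim V_{n,m}(\cdot|i)$.

*Step 1: Reduction to sets.* The vertices of $\{s\in[0,1]^n:\sum_is(i)\le d\}$ are the indicators of sets of size at most $d$. Split each output according to a decomposition of $s_y$ into such vertices. This preserves $\theta$, does not decrease $f$, and is undone by merging outputs. We may therefore assume
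$$W(y|i)=a_y\,\mathbb I(i\notin Z_y),\qquad|Z_y|\le d.$$
The row sums give $\sum_{y:i\in Z_y}a_y=\theta$ for every $i$. They also give $f\le1$.

*Step 2: Avoidance probabilities.* Put $u=m/n$ and $q=1-u$. By (3), $q\ge m^{-0.1}$ and $du\le0.1\log m$. Hence $d/(n-m)\le m^{-0.9}\log m$, and
$$n-m-2d\ge(n-m)/2\ge m^{0.9}/2.$$
Under $\mathbb P_i$, the set $S$ misses a given set of $j\le2d$ elements other than $i$ with probability
$$b_j=\prod_{r=0}^{j-1}\Big(1-\frac{m-1}{n-1-r}\Big).$$
Let $\zeta=2d/(q(n-2d))=O(m^{-0.9}\log m)$. Each factor is at least $1-m/(n-2d)=q(1-\zeta u)$, which is at least $q^{1+\zeta}$ by Bernoulli's inequality. So (3) yields
$$b_j\ge\tfrac12m^{-0.1}\quad(j\le d),\qquad b_j\ge\tfrac12m^{-0.2}\quad(j\le2d).\tag{5}$$

*Step 3: A first approximation.* Define
$$I_y(S)=\frac{\mathbb I(S\cap Z_y=\emptyset)}{b_{|Z_y|}},\qquad F(S)=\sum_ya_yI_y(S).$$
The function $F$ has four properties.

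- $\mathbb E_iF=\sum_{y:i\notin Z_y}a_y=1$.
- $F\le2m^{0.1}$. Indeed, for any $i\in S$, only outputs with $i\notin Z_y$ contribute.
- $F\ge f$. Indeed, the outputs whose sets meet $S$ have total weight at most $m\theta$, and those with $Z_y=\emptyset$ always contribute.
- Exchanging one element of $S$ changes $F$ by at most $2m^{0.1}\theta\le\kappa:=2m^{-0.9}\log m$. Indeed, the outputs gained and the outputs lost each have total weight at most $\theta$.

Reveal the elements of $S\setminus\{i\}$ one at a time. The conditional laws for two possible values of the next element are related by a transposition, which changes $S$ by at most one exchange. The Doob martingale of $F$ thus has increments at most $\kappa$, and Azuma's inequality gives
$$\mathbb P_i(F<\tfrac12)\le\exp\Big(-\frac{m^{0.8}}{32\log^2m}\Big)\le\frac fm.\tag{6}$$

The matrix $T_0(y|S)=a_yI_y(S)/F(S)$ is stochastic. For $i\notin Z_y$ put
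$$r_y(i)=\sum_SV(S|i)\frac{I_y(S)}{F(S)}.$$
Then $(VT_0)(y|i)$ equals $a_yr_y(i)$ if $i\notin Z_y$, and zero otherwise. In particular, $\sum_{y:i\notin Z_y}a_yr_y(i)=1$.

*Step 4: The error.* Let $G=1/\max\{F,\frac12\}$, which changes by at most $4\kappa$ under an exchange. In the definition of $r_y(i)$, replace $V$ by $V_{n,m}$, and then replace $1/F$ by $G$. By the hypothesis on $V$ and by (6), each replacement costs at most $(2m^{0.1}/f)(f/m)$. Thus
$$\big|r_y(i)-\mathbb E_i[G\mid S\cap Z_y=\emptyset]\big|\le4m^{-0.9}.$$

Draw $S$ from $\mathbb P_i$ and replace $S\cap Z_y$ by a uniform set of the same size outside $S\cup Z_y$. This is possible since $n-m\ge2d$. By symmetry, the result has law $\mathbb P_i(\cdot\mid S\cap Z_y=\emptyset)$. The expected number of exchanges is at most $du\le\log m$. The conditional expectation above is therefore within $4\kappa\log m$ of $\mathbb E_iG$. Consequently,
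$$|r_y(i)-r_z(i)|=O(m^{-0.9}\log^2m)\qquad\text{for }i\notin Z_y\cup Z_z.$$

*Step 5: Exact correction.* Fix outputs $y\ne z$ and let $H=[n]\setminus(Z_y\cup Z_z)$. Given $h:H\to\mathbb R$, apply Lemma 4, in which $l\ge m^{0.9}/2$. Divide the resulting function by $b_{n-|H|}$ and extend it by zero to sets not contained in $H$. By (5), we obtain $D$ with
$$\mathbb E_iD=h(i)\quad(i\in H),\qquad\|D\|_\infty\le12m^{0.75}\|h\|_\infty.$$
Using $V$ in place of $V_{n,m}$ leaves a residual of at most $\|D\|_\infty/m\le\frac12\|h\|_\infty$. Repeating the construction on the residual and summing the geometric series gives an exact solution for $V$, bounded by $24m^{0.75}\|h\|_\infty$.

Take $h=r_y-r_z$. We get a function $D_{yz}$ that vanishes unless $S\subseteq H$ and satisfies $\|D_{yz}\|_\infty=O(m^{-0.15}\log^2m)$ and
$$\sum_SV(S|i)D_{yz}(S)=\begin{cases}r_y(i)-r_z(i),&i\in H,\\0,&i\notin H.\end{cases}$$
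The second case holds because $S$ always contains $i$. Construct one such function for each unordered pair, and set $D_{zy}=-D_{yz}$ and $D_{yy}=0$. Define
$$T(y|S)=a_y\Big(\frac{I_y(S)}{F(S)}-\sum_za_zD_{yz}(S)\Big).$$

By antisymmetry, the rows of $T$ sum to one. If $S$ meets $Z_y$, both terms in the bracket vanish. Otherwise the first is at least $m^{-0.1}/2$, while the second is $O(m^{-0.15}\log^2m)$ because $\sum_za_z\le2$. Hence $T\ge0$.

Finally, $(VT)(y|i)=0$ for $i\in Z_y$. For $i\notin Z_y$,
$$(VT)(y|i)=a_y\Big(r_y(i)-\sum_{z:i\notin Z_z}a_z\big(r_y(i)-r_z(i)\big)\Big)=a_y\sum_{z:i\notin Z_z}a_zr_z(i)=a_y.$$
So $VT=W$. ∎

### D. Proof of Theorem 2

*Part (a).* All estimates below hold for $\varepsilon$ smaller than an absolute constant. From $1/u\le(1-e^{-u})^{-1}\le1+1/u$ we get
$$\frac{50k}{\log(1/\eta)}\le\Lambda\le1+\frac{50k}{\log(1/\eta)}.\tag{7}$$
With (2), this gives $n\eta\le3k/2$. Also $N\le n/(1+\gamma)$, so $n-N\ge\gamma n/2$. Both choices of size satisfy $1/\eta-2\le m\le n/\Lambda$. Hence
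$$(1-m/n)^{4k}\ge\eta^{0.08}\ge(m+2)^{-0.08}\ge m^{-0.1},$$
which is (3) with $d=4k$.

*Token weights.* Let $b=\max_iw_i$, so that $b\ge1/n$. The largest ratio $\pi_x/n_x$ never increases during the allocation. So every symbol with $n_x\ge2$ satisfies $\pi_x/(n_x-1)\ge b$. Summing over symbols gives $n-N\le1/b$, and hence $b\le2/(\gamma n)$. Moreover, the tokens of such a symbol weigh at least $b/2\ge1/(2n)$.

Extend $s\in K$ to tokens by giving each token the value of its symbol. Treating the symbols with $n_x=1$ separately and using (2), we obtain
$$\sum_is(i)\le\sum_xs(x)+2n\sum_iw_is(i)\le k+2n\eta\le4k.\tag{8}$$

*Admissibility.* A sample from $V_{n,m}(\cdot|i)$ can be generated from a uniform $(m-1)$-subset $S'$ of $[n]$. Add $i$ if it is absent, and otherwise add a uniform new token. Since $\mathbb Ew(S')=(m-1)/n$, the Chernoff–Hoeffding bound shows that the sample is inadmissible with probability at most
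$$\beta=\exp\big(-\gamma^3(m-1)/4\big).$$
As $\gamma^3\ge(m+2)^{-3/4}$, we have $2\beta\le1/(m(m+2))$. Let $V$ be $V_{n,m}$ conditioned on admissibility. Each row of $V$ is within $2\beta$ of the corresponding row of $V_{n,m}$ in $\ell_1$. The token mechanism is $QV$, where $Q$ selects the token.

*Leakage.* Put $c=\binom{n-1}{m-1}^{-1}$. For admissible $S$ and $i\in S$ we have $c\le V(S|i)\le c/(1-\beta)$. The output $S$ therefore has probability at least $c\,w(S)$, and
$$e^{\ell(QV)}\le\frac{n}{(m-1)(1-\gamma)(1-\beta)}.$$
For the first size, $n/(m-1)\le\Gamma(1+\gamma+O(\eta))$. For the second, $n/(m-1)\le\Lambda(1+O(\eta))$. Since $\beta\le\eta=\gamma^4$ and $\gamma\le\varepsilon^{1/4}$, both leakage bounds follow.

*Universality.* Let $W\in\mathcal M(\varepsilon)$, and let $W'$ apply $W$ to the symbol of a token, so that $QW'=W$. By (1) and (8), $W'$ has the form required by Lemma 3, with $a_y=e^\varepsilon\rho_y$, $\theta=\delta$ and $d=4k$.

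For $m=\lfloor1/\delta\rfloor$ we have $m\theta\le1$ and $f\ge\delta\ge1/(m+2)$. Lemma 3 gives $W'=VT$, so $W=QVT$.

For $m=\lfloor n/\Lambda\rfloor$, apply Lemma 3 to the matrix $(1-\varepsilon)W'$ with the extra column $\varepsilon\mathbf 1$. Now $f\ge\varepsilon\ge1/(m+2)$ and $\theta\le\delta\le2\eta$. By (7),
$$m\theta\le2n\eta/\Lambda\le0.06\log(1/\eta)\le\log m.$$
Deleting the extra column from the resulting $T$ gives $QVT=(1-\varepsilon)W$. In both cases Lemma 1 completes the proof of (a).

For part (b) we need one more construction, which covers $\varepsilon>\varepsilon_*$.

**Lemma 5.** If $g:=1-\delta-\eta=1-2\sinh\varepsilon$ is positive, then $\mathcal L_1(\varepsilon)\le\log(24N/g)$.

*Proof.* Let $A=\{x:\pi_x<g/(2N)\}$. If $A$ is empty, use the identity. Otherwise let $\pi'=\pi(\cdot\mid A^c)$ and $\tau=g/12$, and define the mechanism as follows.

- On input $x\in A$, release $(x,x')$ with $x'\sim\pi'$.
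- On input $x'\notin A$, release $x'$ with probability $1-\tau$. Otherwise release $(x,x')$ with $x$ uniform on $A$.

The posterior-to-prior ratio of $x'\notin A$ is at most $1/\pi_{x'}\le2N/g$. That of $x\in A$ is at most $\pi'_{x'}|A|/(\tau\pi_{x'})\le24N/g$.

Fix $W\in\mathcal M(\varepsilon)$ and $x\in A$. We claim that there is a coupling $J_x$ of $W(\cdot|x)$ and $\pi'$ with $J_x(y,x')\le\pi_{x'}W(y|x')/\tau$. By the max-flow min-cut theorem, it suffices to show that for all output sets $E$ and all $B\subseteq A^c$,
$$h:=W(E|x)+\pi'(B)-1\le\mathbb P(X\in B,\,Y\in E)/\tau,$$
where $Y$ is the output of $W$.

Suppose $h>0$, and put $a=\rho(E)$ and $b=\pi(B)$. Since $e^\varepsilon\le2$ and $\pi(A)\le g/2$, we have $h\le2\min\{a,b\}$ and $e^\varepsilon a+b+g/2>1$. The latter reads $e^\varepsilon(a-\eta)+(b-\eta)>g/2$, so $\max\{a,b\}-\eta>g/6$. Applying the PML constraint to $B^c\times E$ and to $B\times E^c$ gives
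$$\mathbb P(X\in B,\,Y\in E)\ge e^\varepsilon\max\{a(b-\eta),\,b(a-\eta)\}\ge\frac g6\min\{a,b\}\ge\tau h.$$
This proves the claim.

Set $T(y|(x,x'))=J_x(y,x')/\pi'_{x'}$, which is at most $W(y|x')/\tau$, and
$$T(y|x')=\frac1{1-\tau}\Big(W(y|x')-\frac\tau{|A|}\sum_{x\in A}T(y|(x,x'))\Big).$$
This matrix is stochastic and reproduces $W$ on every input. ∎

*Part (b).* In the stated range, $\varepsilon/2\le\eta\le\varepsilon<1/2$, so $\log_2(2/(\alpha\eta))=O(\log(1/\varepsilon))$. The lower bound follows from $L\ge1$ and parts 1 and 2 of Lemma 2.

For $\varepsilon\le\varepsilon_*$, the upper bound follows from (a) and (7). For $\varepsilon>\varepsilon_*$, (2) gives $N<k/\eta=O(\Phi_\alpha)$, and Lemma 5 applies. ∎

### E. Proof of Theorem 3

The hypotheses give $m<1/\eta\le m+1\le N$. Lemma 2(2), with $r=m+1$, yields $\mathcal L_1(\varepsilon)\ge\log(N/m)$. This is the leakage of $V_{N,m}$.

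For universality, apply Lemma 3 to the representation (1), with $n=N$, $V=V_{N,m}$ and $d=\lceil N/m\rceil\ge N\eta$. Here $m\theta=m\delta\le2$ and $f\ge1-(m-1)\delta\ge e^{-\sqrt m}$.

It remains to check (3). If $N\le2m$, then $d=2$, and (3) follows from $1-m/N\ge m^{-1/20}$. If $N>2m$, then $d\le3N/(2m)$, so $(1-m/N)^d\ge4^{-3/2}\ge m^{-1/10}$. ∎

### F. Proof of Theorem 4

Let $V$ be universal and put $L=e^{\ell(V)}$.

*Part (a).* Here $\eta\ge1/2$. Suppose $x\ne x'$ and $\pi_x,\pi_{x'}\le\eta$. The intervals $[\pi_x,1-\pi_{x'}]$ and $[1-\eta,\eta]$ then intersect. So some binary mechanism maps $x$ surely to $0$, maps $x'$ surely to $1$, and has both output probabilities at least $e^{-\varepsilon}$. It satisfies $\varepsilon$-PML. By (4), no $\operatorname{supp}(v)$ contains both $x$ and $x'$.

If $\pi_1\le\eta$, it follows that $V$ reveals $X$. This agrees with the formula, which gives $t=\pi_N$.

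Now let $\pi_1>\eta$. For $x\ge2$, let $p_x$ be the total probability of the outputs of $V$ that are possible under $x$. These sets of outputs are disjoint, and $p_x\ge\max\{\pi_x,1/L\}$.

The binary mechanism with $W(0|x)=(\eta/\pi_1)\mathbb I(x=1)$ satisfies $\varepsilon$-PML, because $1/\pi_1<2\le e^\varepsilon$. By (4), its output $0$ can only come from outputs of $V$ with support $\{1\}$. Hence $\sum_{x\ge2}p_x\le1-\eta$, which gives $1/L\le t$.

For achievability, put $p_x=\max\{\pi_x,t\}$, so that $\sum_{x\ge2}p_x=e^{-\varepsilon}$. Define
$$V(1|1)=\frac\eta{\pi_1},\qquad V(x|1)=\frac{p_x-\pi_x}{\pi_1},\qquad V(x|x)=1\qquad(x\ge2).$$
Every output has probability at least $t$, so $\ell(V)\le\log(1/t)$. Given $W\in\mathcal M(\varepsilon)$, set $T(\cdot|x)=W(\cdot|x)$ for $x\ge2$, and
$$T(y|1)=\frac1\eta\Big(\rho_y-\sum_{x\ge2}p_xW(y|x)\Big).$$
This is nonnegative because $W(y|x)\le e^\varepsilon\rho_y$. Substitution shows that $T$ is stochastic and $VT=W$.

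*Part (b).* Represent the symbols $x<N$ by consecutive arcs of lengths $\pi_x$ on a circle of circumference $1-\pi_N\ge\eta$. Choose a uniformly random arc of length $\eta$. Let $s(x)$ be the fraction of arc $x$ that it covers, and put $s(N)=0$. Then $s\in K$, and $\mathbb P(s(x)=1)\ge\eta-\pi_1$ for $x<N$. The binary mechanism $W_s(1|x)=\delta(1-s(x))$ satisfies $\varepsilon$-PML.

Suppose that every output $v$ of $V$ that is possible under $N$ is also possible under some $x_v<N$. By (4),
$$\delta=W_s(1|N)\le\sum_vV(v|N)\,\mathbb I(s(x_v)<1).$$
Averaging over $s$ gives $\delta\le1-\eta+\pi_1$, contrary to the hypothesis. Hence some output has support $\{N\}$, and $\ell(V)=\varepsilon_{\max}$. ∎

## References

[1] L. Grosse, S. Saeidian, and T. J. Oechtering, "Extremal mechanisms for pointwise maximal leakage," *IEEE Trans. Inf. Forensics Secur.*, vol. 19, pp. 7952–7967, 2024. arXiv:2310.07381.

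[2] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," *IEEE Trans. Inf. Theory*, vol. 69, no. 12, 2023.

[3] P. Kairouz, S. Oh, and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, vol. 17, 2016.

[4] A. Ghosh, T. Roughgarden, and M. Sundararajan, "Universally utility-maximizing privacy mechanisms," in *Proc. STOC*, 2009.

[5] H. Brenner and K. Nissim, "Impossibility of differentially private universally optimal mechanisms," in *Proc. FOCS*, 2010.

[6] "Releasing one private state to decision-makers with unknown utilities," arXiv:2612.08562, 2026.

[7] Z. Xu and W. Zhao, "Privacy-constrained signals," arXiv:2511.21196, 2025.

[8] C. Song and T. J. Oechtering, "Worst-case utility privacy mechanism via pointwise maximal leakage," arXiv:2605.19474, 2026.

[9] A. Zamani, M. A. Zarrabian, P. Sadeghi, and M. Skoglund, "On privacy mechanism design under a bounded α-lift leakage constraint with χ²-utility," arXiv:2610.13685, 2026.

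[10] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, no. 8, 2018.

[11] W. Liu, S. H. Hassani, and R. Urbanke, "The least degraded and the least upgraded channel with respect to a channel family," arXiv:1304.5150, 2013.

[12] M. Ye and A. Barg, "Optimal schemes for discrete distribution estimation under locally differential privacy," *IEEE Trans. Inf. Theory*, vol. 64, no. 8, 2018.

[13] S. Wang et al., "Mutual information optimally local private discrete distribution estimation," arXiv:1607.08025, 2016.

[14] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016.

[15] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[16] M. L. Balinski and H. P. Young, *Fair Representation*. Yale University Press, 1982.

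[17] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Math. J.*, vol. 19, 1967.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[19] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.
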